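# CENTER-THEN-CALIBRATE: THE MINIMAX OPTIMALITY–FEASIBILITY TRADEOFF IN SAFE CONTEXTUAL OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Safe contextual optimization seeks a low-cost decision rule whose constraint fails with probability at most $\alpha$. Known guarantees against the best rule in a class require either convexity in the parameters, which excludes neural networks, or restrictions on the complexity or regularity of the constraint. We show that convexity in the *decision* is enough. Let decisions have dimension $d$, and let $D$ be the VC dimension of the rule class under single linear inequalities. For every convex constraint with a safe reference rule, and every bounded quasiconvex cost, $n$ observations yield a randomized rule that is feasible with high confidence and costs at most $\widetilde O(\sqrt{dD/(\alpha n)})$ more than the global optimum. A class is learnable in this generality if and only if $D$ is finite. The rate is minimax optimal up to logarithms, including the product $dD$: a single parameter can be as hard to learn as $\Omega(d)$ parameters. Our *center-then-calibrate* framework takes a centerpoint of the decisions of an ensemble, separately at each context. We prove that interpolation cannot replace this step, even with arbitrarily many pretrained rules and a context-dependent safety parameter.

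## 1 INTRODUCTION

A contextual decision rule turns observed features into an action, such as an order quantity or a portfolio. In safe contextual optimization, the action must also meet an uncertain constraint with prescribed probability. The basic statistical question is how much cost must be given up, relative to the best rule in a class, to obtain this guarantee from data.

Two theories address the question. Scenario optimization allows an arbitrary convex constraint, but needs convexity in the trained parameters (Calafiore & Campi, 2005; Campi & Garatti, 2011). Uniform convergence allows nonconvex parameterizations, but needs a complexity bound for the rule class *composed with the constraint* (Alamo et al., 2009). For general convex constraints, that VC dimension is infinite even for constant rules in the plane. A neural rule facing a general convex constraint falls under neither theory.

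Lan, Wang & Lam (2026) obtain feasibility in this setting by interpolating a pretrained rule with a safe reference and calibrating the interpolation weight. They need convexity only in the decision. Their optimality guarantee, however, is relative to the interpolation path. To compare with the whole class, they assume stability of the optimal value, together with either Lipschitz and boundary-mass conditions or a composed VC bound. This leaves open whether global optimality is attainable under the assumptions that suffice for feasibility, and at what price.

**Main Idea and Contributions.** We answer both questions by working in the decision space. We train an ensemble and, at each context, play a centerpoint of its decisions. If this point violates a convex constraint, then a fraction $1/(d+1)$ of the ensemble violates one linear inequality implied by the constraint. Only the behavior of the class under single linear inequalities therefore matters. Measuring that behavior by a dimension $D$, we obtain four results.

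First, finiteness of $D$ *characterizes* the classes that can be learned safely (Corollary 1). The in-sample cost and violation rate of any pretrained member can be attained out of sample by a deterministic rule, up to a vanishing error (Theorem 2).

Second, a multiscale calibrator achieves feasibility and *global* excess cost $\widetilde O(\sqrt{dD/(\alpha n)})$. It needs no Lipschitz, boundary-mass, or value-stability condition (Theorem 3).

Third, this rate is *minimax optimal* up to logarithms (Theorem 4). The decision dimension multiplies the number of parameters, and this already happens for neural networks.

Fourth, *interpolation is insufficient*. Lan et al. propose multidimensional and context-dependent paths as future work. For a class with $D\le4$, averaging any number of members and then applying any context-dependent safety parameter is, in the worst case, no better than ignoring the data (Theorem 5).

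Our first lemma adapts a leave-one-out argument from adversarially robust classification (Montasser, 2026; Hanneke & Shaeiri, 2026). Appendix A discusses this and other earlier work. All proofs are in Appendix B.

## 2 METHODOLOGY

Let $\Omega\subseteq\mathbb R^d$ be closed and convex. A *rule* is a map $f:\mathcal X\to\Omega$, and $\mathcal H$ is a class of rules. Observations $(x,z)$ are i.i.d. from an unknown distribution. The cost $c(w,z)$ and constraint $g(w,z)\le0$ are known. Write

$$c_f=c(f(x),z),\qquad q_f=\mathbf 1\{g(f(x),z)>0\},\qquad C(f)=\mathbb Ec_f,\qquad Q(f)=\mathbb Eq_f .$$

A rule is *feasible* if $Q(f)\le\alpha$, where $\alpha\in(0,1)$. Our benchmark is

$$V(\alpha):=\inf\{C(h):h\in\mathcal H,\ Q(h)\le\alpha\},$$

with $\inf\varnothing=+\infty$. A *mixture* is a finitely supported distribution on rules, sampled afresh at each use. We extend $C$ and $Q$ linearly, and write $\overline V(\alpha)\le V(\alpha)$ for the infimum over feasible mixtures of members of $\mathcal H$. A procedure may return rules outside $\mathcal H$.

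**Assumption 1** (Convexity in the decision and a safe reference). *For every $z$, the sublevel sets of $g(\cdot,z)$ and $c(\cdot,z)$ in $\Omega$ are closed and convex, and $0\le c\le1$. A known rule $w_0$ satisfies $Q(w_0)=0$.*

Throughout, $n\ge2$ and $\beta\in(0,1/2)$. The symbols $\kappa_1,\kappa_2,\ldots$ and $O(\cdot)$ denote universal constants, and $\widetilde O$ also hides logarithms. As is customary in scenario theory, we take measurability for granted.

**Complexity of the rule class.** The *directional dimension* $D$ is the VC dimension of the family of sets

$$\{(x,a,b)\in\mathcal X\times\mathbb R^d\times\mathbb R:\ a^\top h(x)\ge b\},\qquad h\in\mathcal H .$$

We replace $D$ by $1$ if it is zero. This is a vector-valued form of pseudo-dimension, and it involves neither $g$ nor $c$. When $D<\infty$, set

$$k:=\big\lceil 11(d+1)D\log(11(d+1))\big\rceil .$$

**Pretraining.** A *scenario* is a pair $s=(x,K)$ with $K\subseteq\Omega$ closed and convex. A rule $f$ *satisfies* it if $f(x)\in K$. A list of scenarios is *realizable* if some member of $\mathcal H$ satisfies all of them. We fix any deterministic trainer $\mathcal A$ that returns such a member for each realizable list.

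**Centering.** An *ensemble* $\nu$ is a finitely supported distribution on $\mathcal H$. By the centerpoint theorem (Rado, 1946), for each $x$ there is a point $f_\nu(x)$ such that every closed halfspace $B$ containing it satisfies

$$\nu\{h:h(x)\in B\}\ge1/(d+1).$$

We take the lexicographically smallest such point and call $f_\nu$ the *center* of $\nu$. By separation, $f_\nu(x)$ lies in the convex hull of the ensemble's decisions, and hence in $\Omega$.

For a realizable list $S=(s_1,\ldots,s_m)$, the *bootstrap ensemble* $\nu_S$ is the law of $\mathcal A(s_{I_1},\ldots,s_{I_m})$, where the indices are i.i.d. uniform on $[m]$.

### 2.1 A Multiscale Calibrator

We use $n$ training and $n$ validation observations. Let $r=\lceil\log_2(4n/\beta)\rceil$, and let $J$ be the largest integer with

$$4^{J+1}kr\le\alpha n. \tag{1}$$

If $J<1$, return $w_0$. Otherwise, form $r$ disjoint training blocks of length $\lfloor n/r\rfloor$. Attach an independent $\xi\sim\mathrm{Unif}[0,1]$ to each training observation.

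**Algorithm 1** Center-Then-Calibrate

**Step 1 (Center).** For each level $j\in[J]$, start with $\mathcal F_j=\{w_0\}$. For each block and each integer $b\in[1,1/\alpha]$, take the first $m=4kb2^j$ observations of the block; these exist by (1). Each observation imposes two requirements, $g(w,z)\le0$ and $c(w,z)\le b\xi$. Delete at most $32k2^j$ of these $2m$ requirements, in every possible way. Whenever the resulting $m$ scenarios are realizable, add the center of their bootstrap ensemble to $\mathcal F_j$.

**Step 2 (Certify).** A *chain* is a sequence $(f_1,\ldots,f_t)$ with $t\in[J]$ and $f_j\in\mathcal F_j$. It represents its last rule. For $\ell\in\{c,q\}$, put $\Delta_j^\ell=\ell_{f_j}-\ell_{f_{j-1}}$, with the conventions $\ell_{f_0}=0$ and $|\mathcal F_0|=1$. With $\widehat{\mathbb E}$ denoting the validation average, compute

$$U^\ell=\sum_{j=1}^t\Big\{\widehat{\mathbb E}\big[\Delta^\ell_j+\lambda_j|\Delta^\ell_j|\big]+\frac{N_j}{\lambda_jn}\Big\},\qquad \lambda_j=\frac{2^{j-J}}{16},\qquad N_j=\log\frac{8J|\mathcal F_j||\mathcal F_{j-1}|}{\beta}.$$

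**Step 3 (Select).** The *options* are all chains, together with $w_0$ carrying $(U^c,U^q)=(1,0)$. Among distributions on options, minimize the mean of $U^c$ subject to the mean of $U^q$ being at most $\alpha$.

**Output:** The mixture $\widehat w$ given by a basic optimal solution of this linear program. It uses at most two rules.

**Rationale of the Calibrator.** Level $j$ contains a rule that matches a given comparator, in a one-sided sense, to accuracy $2^{-j}$. The level has log-cardinality about $k2^j$, so validating a single level would give only an $n^{-1/3}$ rate. Chains exploit the following alternative. Either successive approximations have similar losses, and their differences are cheap to estimate, or one of them outperforms the comparator by enough to pay for the estimation error.

## 3 THEORETICAL GUARANTEES FOR CENTER-THEN-CALIBRATE

### 3.1 Behavior of the Centered Ensemble

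Define the *exposure* of an ensemble to a scenario $s=(x,K)$, with $K\neq\varnothing$, by

$$\varphi(\nu,s):=\max\big\{\nu\{h:h(x)\in B\}:\ B\text{ is empty or a closed halfspace},\ B\cap K=\varnothing\big\}.$$

Exposure is convex in $\nu$. Separating a point from a closed convex set gives

$$\varphi(\nu,s)<1/(d+1)\quad\Longrightarrow\quad f_\nu(x)\in K. \tag{2}$$

**Lemma 1** (Leave-one-out exposure). *Let $S=(s_1,\ldots,s_{m+1})$ be realizable, with $m\ge1$, and let $S^{-i}$ omit $s_i$. For every $E\subseteq[m+1]$ with $|E|\ge D$,*

$$\sum_{i\in E}\varphi(\nu_{S^{-i}},s_i)\le2eD\log(e|E|/D).$$

**Theorem 1** (Scenario guarantee for arbitrary rule classes). *Let $S$ consist of $m$ i.i.d. scenarios, from a distribution that some $h\in\mathcal H$ satisfies almost surely.*

*(i) If $D<\infty$, the center of $\nu_S$ violates a fresh scenario with probability at most $k/(m+1)$, averaged over $S$.*

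*(ii) If $D\ge2m$, then for every procedure there is such a distribution for which this probability is at least $1/4$.*

### 3.2 Feasibility and Global Optimality

Let $C_n$ and $Q_n$ denote averages over $n$ training observations.

**Theorem 2** (In-sample performance is attainable out of sample). *Suppose Assumption 1 holds and $D<\infty$. There is a procedure that maps the training data and any $h^{\rm pre}\in\mathcal H$, possibly fitted to the same data, to a deterministic rule $f$ such that, with probability at least $1-\beta$,*

$$Q(f)\le Q_n(h^{\rm pre})+\varepsilon_n,\qquad C(f)\le C_n(h^{\rm pre})+\varepsilon_n,\qquad \varepsilon_n:=\kappa_1\sqrt{\frac{dk\log^2n+\log(2/\beta)}{n}} .$$

*In particular, let $h^{\rm pre}$ minimize $C_n$ to within $1/n$ subject to $Q_n\le\alpha-\varepsilon_n$, and take $f=w_0$ if that program is infeasible. With probability at least $1-2\beta$, the rule $f$ is feasible and $C(f)\le V(\alpha-2\varepsilon_n)+3\varepsilon_n$.*

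Mixing two rules improves the dependence on $d$ and removes the tightening of $\alpha$.

**Theorem 3** (Feasibility and global optimality). *Suppose Assumption 1 holds and $D<\infty$. With probability at least $1-\beta$, Algorithm 1 satisfies both of the following.*

*(i) Feasibility.* $Q(\widehat w)\le\alpha$.

*(ii) Global optimality.*

$$C(\widehat w)\le\overline V(\alpha)+\kappa_2\log n\,\sqrt{\frac{dD\log(2d)\log(n/\beta)}{\alpha n}} .$$

Call $\mathcal H$ *safely learnable* if, for all $\alpha,\beta,\varepsilon$, one sample size suffices for all problems satisfying Assumption 1 to obtain, with probability at least $1-\beta$, a feasible mixture of cost at most $V(\alpha)+\varepsilon$.

**Corollary 1** (Characterization). *A class is safely learnable if and only if its directional dimension is finite.*

### 3.3 Lower Bounds

The factor $d$ enters our analysis through the centerpoint theorem. The next result shows that no procedure can avoid it. Let $\gamma(t)=(1,t,\ldots,t^{d-1})$. On $\mathcal X=[p]$, define the $p$-parameter class

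$$\mathcal H_{p,d}:=\{x\mapsto\gamma(\theta_x):\theta\in[0,1]^p\}.$$

Take any closed convex $\Omega\supseteq[0,1]^d$, the reference $w_0=0$, and the cost $1-w_1$ truncated to $[0,1]$. When $\Omega=[0,1]^d$, this cost is linear.

**Theorem 4** (Decision dimension multiplies parameter dimension). *Let $d$ exceed a universal constant and let $p\ge1$. The class $\mathcal H_{p,d}$ has $D=O(p\log d)$. There is a convex constraint $g$ with the following property. For every $\alpha\le1/2$ and every procedure that maps $n$ observations to a mixture of arbitrary rules, some distribution satisfying Assumption 1 has $V(\alpha)=0$ and*

$$\mathbb P\Big(Q(\widehat w)>\alpha\ \text{ or }\ C(\widehat w)\ge\kappa_3\min\Big\{1,\sqrt{\frac{dp}{\alpha n}}\Big\}\Big)\ge\frac12 .$$

Thus, for large $d$, $\alpha\le1/2$, and $D$ at least a constant multiple of $\log d$, the minimax excess cost for the hardest class of directional dimension at most $D$ is

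$$\min\Big\{1,\sqrt{dD/(\alpha n)}\Big\}$$

up to logarithmic factors. Particular classes can be easier.

We next examine interpolation. An *interpolated rule* has the form

$$f(x)=(1-\lambda(x))\sum_ia_ih_i(x)+\lambda(x)w_0(x),$$

where $h_i\in\mathcal H$, the vector $(a_i)$ is a finite probability vector, and $\lambda:\mathcal X\to[0,1]$ is arbitrary. All of these may depend on the data.

**Theorem 5** (Interpolation does not suffice). *There are a one-parameter class with $d=3$ and $D\le4$, convex functions $c$ and $g$, and a reference $w_0$ with the following property. For every $n$, every $\eta\in(0,1)$, and every procedure that returns a mixture of interpolated rules, some distribution satisfying Assumption 1 has $V(0)=0$ and*

$$\mathbb P\big(C(\widehat w)+Q(\widehat w)\ge1-\eta\big)\ge1-\eta .$$

On this event, a feasible output costs at least $1-\alpha-\eta$. In this example, cost $1-\alpha$ is attainable without data, by playing any member of $\mathcal H$ with probability $\alpha$ and $w_0$ otherwise. Algorithm 1 has cost $\widetilde O((\alpha n)^{-1/2})$ uniformly over the same distributions. A center is also a convex combination of members of $\mathcal H$, but its weights *among those members* vary with the context.

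## 4 EXAMPLES

**Neural rules.** A scalar network with $W$ weights, depth $\ell$, and piecewise polynomial activations of bounded degree and boundedly many pieces has VC dimension $O(W\ell^2+W\ell\log W)$ after thresholding (Bartlett et al., 2019). For a network $h$ with $d\le W$ outputs, appending $O(d)$ squaring units computes $a^\top h(x)-b$ from the input $(x,a,b)$. Hence $D=O(W\ell^2+W\ell\log W)$. At logarithmic depth, Theorem 3 gives excess cost $\widetilde O(\sqrt{dW/(\alpha n)})$.

This is sharp for the activation $\sigma(u)=\max\{u,0\}^2$. The functions $\sigma(x-j+1)$, $j\in[p]$, span all functions on $[p]$, and four such units compute a product exactly. An architecture with $W=O(p+d)$ weights and depth $O(\log d)$ therefore contains $\mathcal H_{p,d}$. Theorem 4 applies to every class containing $\mathcal H_{p,d}$, so for $p\ge d$ it gives the matching lower bound.

**Recourse constraints.** Suppose $w$ is safe when some second-stage action $y$ satisfies $A(z)w+B(z)y\ge b(z)$. The safe set is a polyhedron, possibly with exponentially many facets. Our bounds do not depend on the number of second-stage variables, the number of rows, or their conditioning.

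## 5 CONCLUSION

Convexity in the decision and a safe reference suffice for global optimality as well as feasibility, exactly when the rule class has finite directional dimension. The minimax price is $\sqrt{dD/(\alpha n)}$ up to logarithms, and interpolation alone cannot attain it. These results are statistical: the exact bootstrap ensembles and the enumeration in Algorithm 1 take exponential time. Efficient implementations, the exact logarithmic factors, and the optimal dependence on $d$ for deterministic rules remain open.

## A ADDITIONAL RELATED WORK

**Chance-constrained optimization and constrained learning.** The formulation, the safe reference, and the idea of correcting a rule in decision space come from Lan et al. (2026). Nonconvex scenario theory certifies a computed solution through its support subsample, whose size need not be bounded in advance (Campi et al., 2018). Lauer (2023) obtains a priori bounds from margins and a structured constraint. Chamon & Ribeiro (2020) rely on uniform convergence of the losses. Our guarantees hold even when uniform convergence fails.

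**Robust classification.** Montasser et al. (2019) show that robust learning can require leaving the hypothesis class. Theorem 5 is in that spirit, and also rules out the convex hull. Montasser (2026) and Hanneke & Shaeiri (2026) analyze bagging by leave-one-out arguments, in which one adversarial perturbation is fixed for each mistake. Lemma 1 follows this approach with separating halfspaces in place of perturbations, so Theorem 1(i) is a short step from their work. Our main additions are Theorems 3–5.

**Geometric aggregation.** Centerpoints and Radon points have been used to aggregate hypotheses in parameter space (Gilad-Bachrach et al., 2004; Kamp et al., 2017). Helly numbers appear in online learning with set-valued feedback (Raman et al., 2023).

**Other tools.** Theorem 2 uses the minimax route to sample compression (Moran & Yehudayoff, 2016; David et al., 2016). Algorithm 1 combines chaining with the enumeration idea of Hopkins et al. (2022). The random labeling in Theorem 4 resembles a tree code (Schulman, 1996).

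## B PROOFS IN SECTION 3

### B.1 Proofs of Lemma 1, Theorem 1, and Corollary 1

*Proof of Lemma 1.* Write $s_i=(x_i,K_i)$. For $i\in E$, let $B_i$ attain $\varphi_i:=\varphi(\nu_{S^{-i}},s_i)$. Draw $I_1,\ldots,I_m$ independently and uniformly from $[m+1]$. Put

$$h_I=\mathcal A(s_{I_1},\ldots,s_{I_m}),\qquad F_I=\{i\in E:h_I(x_i)\in B_i\}.$$

The draws avoid $i$ with probability $(m/(m+1))^m\ge1/e$. Conditional on this event, $h_I$ has law $\nu_{S^{-i}}$. Hence $\mathbb E|F_I|\ge e^{-1}\sum_{i\in E}\varphi_i$.

By the Sauer–Shelah lemma, $F_I$ takes at most $(e|E|/D)^D$ values. The rule $h_I$ satisfies every drawn scenario and $B_i\cap K_i=\varnothing$, so $F_I$ contains no drawn index. For each fixed $F$, therefore,

$$\mathbb P(F_I=F)\le\big(1-|F|/(m+1)\big)^m\le e^{-|F|/2}.$$

It follows that $\mathbb Ee^{|F_I|/2}\le(e|E|/D)^D$. Jensen's inequality gives $\mathbb E|F_I|\le2D\log(e|E|/D)$. □

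We use the following consequence of $\log u\le u-1$, valid for $a,y>0$:

$$a\log(ey)\le y/2+a\log(2a). \tag{3}$$

*Proof of Theorem 1.* (i) Draw $m+1$ scenarios and let $E=\{i:\varphi_i\ge1/(d+1)\}$. If $y=|E|/D\ge1$, Lemma 1 gives $y\le a\log(ey)$ with $a=2e(d+1)$. By (3), $y\le2a\log(2a)$. Since $4e<11$, we have $|E|\le k$ in every case. Exchangeability and (2) finish the proof.

(ii) Let the triples $(x_i,a_i,b_i)$, $i\in[2m]$, be shattered by rules $h_\sigma$, $\sigma\in\{0,1\}^{2m}$. Put $b_i'=\max_{\sigma:\sigma_i=0}a_i^\top h_\sigma(x_i)<b_i$. The sets

$$K_i^1=\{w\in\Omega:a_i^\top w\ge b_i\},\qquad K_i^0=\{w\in\Omega:a_i^\top w\le b_i'\}$$

are disjoint. Choose $\sigma$ uniformly, and generate scenarios $(x_i,K_i^{\sigma_i})$ with $i$ uniform. The rule $h_\sigma$ satisfies all of them. A fresh index is unseen with probability at least $1/2$, and then any procedure fails with conditional probability at least $1/2$. Some fixed $\sigma$ attains the bound. □

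*Proof of Corollary 1.* Sufficiency is Theorem 3. If $D=\infty$, use the preceding construction with $z=(i,\sigma_i)$, $g\equiv0$, and $c(w,z)=\mathbf 1\{w\notin K_i^{\sigma_i}\}$. Assumption 1 holds and $V(\alpha)=0$. At every sample size, the expected cost is at least $1/4$ for some $\sigma$. This rules out $\varepsilon=\beta=1/10$. □

### B.2 Proof of Theorem 2

*Construction.* Let $t_i$ be $c(h^{\rm pre}(x_i),z_i)$ rounded up to a multiple of $1/n$. Let $y_i$ indicate whether $h^{\rm pre}$ violates the constraint at observation $i$. Define $s_i=(x_i,K_i)$, where $K_i$ requires $c(w,z_i)\le t_i$ and, if $y_i=0$, also $g(w,z_i)\le0$. These scenarios are realized by $h^{\rm pre}$.

Set $m=6k$ and $a=8e(d+1)$. Then

$$y:=(m+1)/D\ge44(d+1)\log(44(d+1))\ge2a\log(2a),$$

so (3) gives $a\log(ey)\le y$. By Lemma 1, the average leave-one-out exposure in any realizable list of length $m+1$ is at most $2e\log(ey)/y\le1/(4(d+1))$.

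For $I\in[n]^m$, let $\nu_I$ be the bootstrap ensemble of $(s_{I_1},\ldots,s_{I_m})$. By exchangeability, every distribution $\pi$ on $[n]$ satisfies

$$\mathbb E_{I\sim\pi^m,\ i\sim\pi}\ \varphi(\nu_I,s_i)\le\frac1{4(d+1)}.$$

The finite minimax theorem gives a distribution on $I$ under which $\mathbb E_I\varphi(\nu_I,s_i)\le1/(4(d+1))$ for every $i$.

Take $T=\lceil2(d+1)\log(2n)\rceil$ independent draws from this distribution. Since $e^u\le1+2u$ on $[0,1]$, the $T$ exposures to $s_i$ sum to at least $T/(d+1)$ with probability at most $e^{-T/(2(d+1))}\le1/(2n)$. Fix draws for which this happens for no $i$, and let $\nu$ be the average of the $T$ ensembles. By convexity of exposure and (2), the rule $f=f_\nu$ satisfies every $s_i$. Thus

$$Q_n(f)\le Q_n(h^{\rm pre}),\qquad C_n(f)\le C_n(h^{\rm pre})+1/n .$$

*Generalization.* The rule $f$ is determined by a list of $M=mT=O(dk\log n)$ triples $(i,t_i,y_i)$ and the observations at those indices. There are at most $(2n(n+1))^M$ possible lists. If $M>n/2$, the claim is trivial for large $\kappa_1$.

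Otherwise, fix a list. The rule it describes, whenever it is defined, is independent of the at least $n/2$ unlisted observations. Averages over those observations exceed full-sample averages by at most $M/n$. Hoeffding's inequality and a union bound show that, with probability at least $1-\beta$, every described rule satisfies

$$\max\{Q-Q_n,\ C-C_n\}\le\frac Mn+\sqrt{\frac{M\log(2n(n+1))+\log(2/\beta)}n}.$$

This proves the first claim, and also feasibility in the second.

For the cost bound, assume $V(\alpha-2\varepsilon_n)<\infty$, and fix $h\in\mathcal H$ with $Q(h)\le\alpha-2\varepsilon_n$ and $C(h)\le V(\alpha-2\varepsilon_n)+1/n$. With probability at least $1-\beta$, Hoeffding's inequality gives $Q_n(h)\le\alpha-\varepsilon_n$ and $C_n(h)\le C(h)+\varepsilon_n$. Comparing $h^{\rm pre}$ with $h$ and using $2/n\le\varepsilon_n$ completes the proof. □

### B.3 Proof of Theorem 3

If $J<1$, the error term exceeds $1$ for large $\kappa_2$. Assume $J\ge1$. By (1), each of $J$, $r$, and $1/\alpha$ is at most $n$. Hence

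$$|\mathcal F_j|\le1+rn(2n+1)^{32k2^j},\qquad N_j=O(kr2^j). \tag{4}$$

*Step 1: Valid certificates.* Let $Y\in[-1,1]$ and $0<\lambda\le1/2$. The inequalities $e^{-u-u^2}\le1-u$ for $|u|\le1/2$, and $e^u\le1+u+u^2$ for $|u|\le1$, give

$$\mathbb Ee^{-\lambda(Y+\lambda|Y|)}\le e^{-\lambda\mathbb EY},\qquad \mathbb Ee^{\lambda(Y+\lambda|Y|)}\le e^{\lambda\mathbb EY+4\lambda^2\mathbb E|Y|}.$$

By Markov's inequality, each side of

$$\mathbb EY-\frac N{\lambda n}\le\widehat{\mathbb E}[Y+\lambda|Y|]\le\mathbb EY+4\lambda\mathbb E|Y|+\frac N{\lambda n}$$

fails with probability at most $e^{-N}$. Condition on the training stage, and apply this to all levels, all pairs $(f_j,f_{j-1})$, and both losses. With probability at least $1-\beta/2$, every chain satisfies

$$\mathbb E\ell_{f_t}\le U^\ell\le\mathbb E\ell_{f_t}+\sum_{j\le t}\Big\{4\lambda_j\mathbb E|\Delta_j^\ell|+\frac{2N_j}{\lambda_jn}\Big\},\qquad\ell\in\{c,q\}. \tag{5}$$

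On this event $\widehat w$ is feasible, and $C(\widehat w)$ is at most the value $\mathrm{LP}$ of the linear program.

*Step 2: One-sided approximations.* Assume $\overline V(\alpha)<\infty$. Fix a feasible mixture of members of $\mathcal H$ with cost $v\le\overline V(\alpha)+1/n$. By passing to a basic solution, we may assume that it uses at most two rules. Let $h$ be one of them, and set $b=\lfloor1/\max\{\alpha,Q(h)\}\rfloor$.

Fix a level $j$ and a block. Among its first $m=4kb2^j$ observations, delete exactly the requirements that $h$ violates. The expected number of deletions is at most $m(Q(h)+1/b)\le8k2^j$. The resulting scenarios are i.i.d. and satisfied by $h$. By Theorem 1, the center $f$ of their bootstrap ensemble has expected scenario-violation probability at most $2^{-j}/(4b)$.

Apply Markov's inequality to both quantities. With probability at least $1/2$, we have $f\in\mathcal F_j$ and its scenario-violation probability is at most $2^{-j}/b$.

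A fresh scenario is violated whenever $q_f>q_h$. It is also violated whenever $c_h\le b\xi<c_f$, an event of probability $\mathbb E(c_f-c_h)_+/b$. The blocks are independent. Therefore, outside an event of probability $2J2^{-r}\le\beta/2$, each of the two comparators $h$ has rules $f_j\in\mathcal F_j$ with

$$\mathbb E(c_{f_j}-c_h)_+\le2^{-j},\qquad\mathbb E(q_{f_j}-q_h)_+\le2^{-j}/b,\qquad j\in[J]. \tag{6}$$

*Step 3: Duality.* Assume (5) and (6). Linear programming duality gives $\mu\ge0$ with

$$\mathrm{LP}=\min_{\text{options}}(U^c+\mu U^q)-\mu\alpha .$$

We have $\mathrm{LP}\ge0$ by (5), and the reference option gives $\mathrm{LP}\le1-\mu\alpha$. Hence $\mu\le1/\alpha$.

Write $\mathcal L=C+\mu Q$. One of the two comparators satisfies $\mathcal L(h)\le v+\mu\alpha$. We claim that some option has

$$U^c+\mu U^q\le\mathcal L(h)+O(J2^{-J}). \tag{7}$$

If $\mathcal L(h)\ge1$, the reference option suffices. Otherwise $\mu\max\{\alpha,Q(h)\}\le1$, and so $\mu/b\le2$.

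Among the rules in (6), let $f_t$ minimize $\mathcal L$, and put $G=\mathcal L(h)-\mathcal L(f_t)$. By (6) at level $J$, we have $G\ge-3\cdot2^{-J}$. Define

$$\rho(f,f')=\mathbb E|c_f-c_{f'}|+\mu\,\mathbb E|q_f-q_{f'}|.$$

The identity $|u|=2u_+-u$ and (6) give

$$\rho(f_j,h)\le6\cdot2^{-j}+\mathcal L(h)-\mathcal L(f_j)\le6\cdot2^{-j}+G_+ .$$

The final bound also holds for $j=0$, because $\rho(f_0,h)=\mathcal L(h)<1$. Hence $\rho(f_j,f_{j-1})\le18\cdot2^{-j}+2G_+$. Applying (5) to the chain $(f_1,\ldots,f_t)$ yields

$$U^c+\mu U^q\le\mathcal L(h)-G+8G_+\sum_{j\le J}\lambda_j+\sum_{j\le J}\Big\{72\lambda_j2^{-j}+\frac{4N_j}{\alpha\lambda_jn}\Big\}.$$

Here $8\sum_j\lambda_j\le1$ and $G_+-G\le3\cdot2^{-J}$. By (1) and (4), each term in braces is $O(2^{-J})$. This proves (7).

Thus $C(\widehat w)\le v+O(J2^{-J})$. Finally, $J=O(\log n)$, and maximality of $J$ gives $2^{-J}<4\sqrt{kr/(\alpha n)}$. □

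### B.4 Proof of Theorem 4

*Directional dimension.* Consider $m$ linear tests, with $m_x$ of them at context $x$. Each test is the sign of a polynomial in $\theta_x$ of degree less than $d$. The number of patterns is at most

$$\prod_x(1+2dm_x)\le(1+2dm/p)^p.$$

Shattering therefore forces $m=O(p\log d)$.

For the lower bound, we encode $\Omega(d)$ bits in each parameter, in a way that convex combinations cannot bypass. Put $L=\lfloor(d-3)/128\rfloor$ and $N=64L$. Consider the complete binary tree of depth $L$, with a label in $[N]$ on each nonroot vertex. Let $T_u$ be the set of labels on the path from the root to $u$. For $U\subseteq[N]$, let $\tau(U)=\{u:T_u\subseteq U\}$. This is a subtree containing the root.

**Lemma 2** (Labeling). *There is a labeling with distinct labels along each root-to-leaf path such that $|\tau(U)|\le N$ whenever $|U|\le2L$.*

*Proof.* Label from the top down, choosing uniformly among the labels not used by ancestors. For fixed $U$, each label lies in $U$ with conditional probability at most $2L/(N-L)=2/63$. If $|\tau(U)|>N$, then $\tau(U)$ contains a rooted subtree with exactly $N+1$ vertices. By the Catalan bound, there are at most $4^{N+1}$ such subtrees. The total failure probability is at most $2^N4^{N+1}(2/63)^N<1$. □

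Fix this labeling and let $\eta=1/N$. To a vertex $u=(u_1,\ldots,u_\ell)\in\{0,1\}^\ell$, assign $t_u=\sum_{i\le\ell}u_i\eta^i\in[0,1]$. For $j\in[N]$, define

$$K_j=\operatorname{conv}\big(\{0\}\cup\{\gamma(t_v):v\text{ a leaf},\ j\notin T_v\}\big),\qquad U(w)=\{j:w\notin K_j\}.$$

**Lemma 3** (No decision improves on the leaves). *For every nonzero $w\in\mathbb R^d$, either $|U(w)|>2L$ or $U(w)\supseteq T_v$ for some leaf $v$.*

*Proof.* Suppose neither holds. Then $w$ belongs to some $K_j$, so it is a nonzero nonnegative combination of the points $\gamma(t_v)$.

The subtree $\tau(U(w))$ has at most $N$ vertices and contains no leaf of the full tree. Let $\mathcal E$ be the set of vertices outside this subtree whose parents are inside it. Then $|\mathcal E|\le N+1$. Every leaf is at or below some $u\in\mathcal E$, and the label $j_u$ of each $u\in\mathcal E$ lies outside $U(w)$.

For $u\in\mathcal E$ at depth $\ell$, put

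$$R_u(t)=1+\Big(\frac{t-t_u}{2\eta^{\ell+1}}\Big)^2,\qquad \psi_u(t)=\Big(\frac1{R_u(t)}-16\eta^2\Big)\prod_{u'\in\mathcal E}R_{u'}(t).$$

If a leaf $v$ is at or below $u$, then $|t_v-t_u|\le2\eta^{\ell+1}$, so $1/R_u(t_v)\ge1/2$. Otherwise $|t_v-t_u|\ge\eta^\ell/2$, so $\psi_u(t_v)\le0$. Since $16\eta^2(N+1)<1/2$, every leaf satisfies

$$\sum_{u\in\mathcal E}\psi_u(t_v)>0. \tag{8}$$

Each $\psi_u$ is a polynomial of degree at most $2(N+1)\le d-1$. Thus $\psi_u(t)=a_u^\top\gamma(t)$ for some vector $a_u$. No leaf generating $K_{j_u}$ is at or below $u$, and $w\in K_{j_u}$. Hence $a_u^\top w\le0$ for every $u\in\mathcal E$. But (8) gives $\sum_ua_u^\top w>0$, a contradiction. □

*The distributions.* Let $z$ range over $[N]\cup\{*,\circ\}$, with $K_*=\{0\}$ and $K_\circ=\mathbb R^d$. Set $g(w,z)=\operatorname{dist}(w,K_z)$, so the reference $0$ is always safe. Put

$$\varepsilon=\min\big\{1/2,\sqrt{pL/(16\alpha n)}\big\}.$$

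For a vector of leaves $\mathbf v=(v_1,\ldots,v_p)$, let $P_{\mathbf v}$ draw $x$ uniformly from $[p]$, with

$$P_{\mathbf v}(z=j\mid x)=\frac\alpha N\big(1-\varepsilon\mathbf 1\{j\in T_{v_x}\}\big),\qquad P_{\mathbf v}(z=*\mid x)=\alpha-\frac{\alpha(1-\varepsilon)}{64}.$$

The remaining mass goes to $\circ$; it is nonnegative because $\alpha\le1/2$. The rule $x\mapsto\gamma(t_{v_x})$ has cost zero and violation probability at most $\alpha$. Hence $V(\alpha)=0$.

*Reduction to decoding.* Let $y(w)$ be a leaf with $T_{y(w)}\subseteq U(w)$ if one exists, and an arbitrary leaf otherwise. Let $Q_x(w)$ be the violation probability of $w$ at context $x$. We claim that

$$c(w)+\frac{Q_x(w)-\alpha}{2\alpha}\ge\frac\varepsilon{2N}\,|T_{v_x}\setminus T_{y(w)}|. \tag{9}$$

The right side is at most $\varepsilon/128$. By Lemma 3, the following cases are exhaustive, and each gives (9).

- If $w=0$, the left side equals $1/2$.
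- If $w\ne0$ and $|U(w)|>2L$, then $Q_x(w)\ge\alpha+\alpha(1-\varepsilon)/64\ge\alpha+\alpha\varepsilon/64$.
- If $w\ne0$ and $T_{y(w)}\subseteq U(w)$, then $Q_x(w)\ge\alpha+(\alpha\varepsilon/N)|T_{y(w)}\setminus T_{v_x}|$. Both label sets have size $L$, so their two differences have equal size.

For a mixture $f$, define $\operatorname{err}(f,\mathbf v)=\sum_x\mathbb E|T_{v_x}\setminus T_{y(f(x))}|$, with expectation over the mixture. Averaging (9) shows that

$$Q(f)\le\alpha\quad\Longrightarrow\quad C(f)\ge\frac{\varepsilon}{2Np}\operatorname{err}(f,\mathbf v). \tag{10}$$

*Decoding is hard.* Fix a leaf $y$ and a set $A\subseteq[N]$ with $|A|\le L$. Every leaf $v$ with $T_v\setminus T_y=A$ lies in $\tau(T_y\cup A)$, so there are at most $N$ of them. For a uniform leaf $v$ and large $L$, it follows that

$$\mathbb E e^{-6|T_v\setminus T_y|}\le2^{-L}N(1+e^{-6})^N\le e^{-L/2},$$

since $\log2-64e^{-6}>0.53$. Now let $\mathbf v$ be uniform and let $f$ be a fixed mixture. Jensen's inequality and independence across contexts give $\mathbb Ee^{-6\operatorname{err}(f,\mathbf v)}\le e^{-pL/2}$. Therefore

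$$\mathbb P\big(\operatorname{err}(f,\mathbf v)\le pL/24\big)\le e^{-pL/4}. \tag{11}$$

Let $P_0$ agree with $P_{\mathbf v}$, except that $P_0(z=j\mid x)=\alpha(1-\varepsilon/64)/N$ for all $j\in[N]$. It does not depend on $\mathbf v$, and $\chi^2(P_{\mathbf v}\|P_0)\le2\alpha\varepsilon^2$. With data from $P_0$, the output is independent of $\mathbf v$, so (11) applies to it. With data from $P_{\mathbf v}$, a change of measure and the Cauchy–Schwarz inequality give

$$\mathbb P\big(\operatorname{err}(\widehat w,\mathbf v)\le pL/24\big)\le e^{-pL/8}(1+2\alpha\varepsilon^2)^{n/2}\le e^{-pL/16}\le\tfrac12 .$$

The same bound holds for some fixed $\mathbf v$. By (10), with probability at least $1/2$, the output is then infeasible or costs at least $\varepsilon/3072$. Since $L=\Theta(d)$, the theorem follows. □

### B.5 Proof of Theorem 5

*The problem.* Let $\mathcal X=[0,\infty)$, $\Omega=[0,1]^3$, $w_0=0$, and $\gamma(\theta)=(1,\theta,\theta^2)$. The class consists of the rules

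$$h_\theta(x)=e^{-\theta x}\gamma(\theta),\qquad\theta\in[0,1].$$

An outcome is $z=(x,S)$, where $S\subset[0,1]$ is finite. Set

$$g(w,z)=\operatorname{dist}\big(w,\operatorname{cone}\gamma(S)\big),\qquad c(w,z)=(1-e^xw_1)_+ .$$

Both functions are convex and continuous in $w$, and Assumption 1 holds. Every $h_\theta$ has cost zero, while $w_0$ has cost one.

A linear test is the sign of $e^{-\theta x}\pi(\theta)-b$, where $\pi$ is a polynomial of degree at most two. Its derivative in $\theta$ is $e^{-\theta x}(\pi'-x\pi)$. By Rolle's theorem, the function is constant or has at most three zeros. Five tests thus produce at most $31$ patterns, and $D\le4$.

*The distributions.* Fix an integer $M$. Assign distinct values $\theta_T\in[0,1]$ to the maps $T:[M]\to[M]$, and choose $\delta>0$ so that these values are more than $2\delta$ apart. Given a map $T^*$, draw $x\sim\mathrm{Unif}[0,B]$ and, independently, $j$ uniform on $[M]$. Let

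$$S=\{\theta_T:T(j)=T^*(j)\}.$$

The rule $h_{\theta_{T^*}}$ never violates the constraint, so $V(0)=0$.

*An average acts like a single member at most contexts.* Consider an interpolated rule $f$ built from parameters $\theta_i$ and weights $a_i$. Let $m(x)$ and $s(x)^2$ be the mean and variance of the $\theta_i$ under weights proportional to $a_ie^{-\theta_ix}$. Whatever $\lambda(x)$ is, $f(x)$ is a nonnegative multiple of

$$\big(1,\ m(x),\ m(x)^2+s(x)^2\big).$$

Differentiation gives $m'(x)=-s(x)^2$. Since $0\le m\le1$, we obtain $\int_0^Bs(x)^2\,dx\le1$. Hence $\mathbb P(s(x)>\delta)\le1/(B\delta^2)$, however many rules are averaged.

Let $T_x$ be the map whose value $\theta_{T_x}$ is nearest to $m(x)$, with a fixed rule for ties. Suppose $f(x)$ is nonzero and safe. Then some distribution on $S$ has mean $m(x)$ and variance $s(x)^2$, so $S$ contains a point within $s(x)$ of $m(x)$. If $s(x)\le\delta$, that point is $\theta_{T_x}$. In that case $T_x(j)=T^*(j)$.

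*Completing the proof.* Choose $T^*$ uniformly. A fresh index $j$ occurs in the data with probability at most $n/M$. If it does not occur, then $T_x(j)=T^*(j)$ has conditional probability $1/M$. Also, $c_f+q_f\ge1$ unless $f(x)$ is nonzero and safe. Averaging over $T^*$, the data, and the mixture gives

$$\mathbb E\big(1-C(\widehat w)-Q(\widehat w)\big)_+\le\frac{n+1}M+\frac1{B\delta^2}.$$

Choose $M$, and then $B$, so that the right side is at most $\eta^2$. The bound holds for some fixed $T^*$, and Markov's inequality gives the claim. □
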